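# Relaxed OS-LALM Converges for Any Number of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered-subsets (OS) algorithms make statistical X-ray computed tomography (CT) reconstruction fast, but they are expected to stall in a limit cycle unless one shrinks the step size or reduces the variance of the subset gradients. This paper shows that the relaxed OS linearized augmented Lagrangian method (OS-LALM) of Nien and Fessler needs neither remedy. With its published continuation sequence and any fixed positive definite majorizer of the regularizer, it converges to an exact minimizer for every number of subsets, however unbalanced. After $K$ subiterations, a weighted average of the iterates obeys the same accelerated bound as with full gradients, combined with a subset error of order $\log K/K^2$. For the iteration-dependent Huber curvature used in CT, we show that bounded iterates converge at the rate $1/k$, with cost error of order $1/k^2$, when the box constraint is not redundant. Both rates are exact. Convergence can fail if either the continuation or the regularizer majorizer is removed.

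**Index Terms:** Computed tomography, ordered subsets, augmented Lagrangian, continuation, global convergence.

## I. Introduction

Most of the time in statistical CT reconstruction is spent on forward and back-projections. OS algorithms [3] split the data into $M$ subsets and update the image after each one, obtaining $M$ updates for the projection cost of one. However, the subset gradients disagree even at the solution, so the iterates usually circle it without reaching it.

The known remedies have a price. One can let the step size tend to zero [4], store a gradient for every subset [5], [6], recompute full gradients periodically [7], or keep a dual variable as large as the data [8]. Momentum makes matters harder because it accumulates gradient errors [9]. Kim *et al.* [10] stabilized OS momentum methods with diminishing steps. Tran *et al.* [11] applied momentum only once per pass, with steps depending on the number $T$ of passes, and proved an $O(1/T)$ rate.

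Nien and Fessler introduced OS-LALM [2] and its over-relaxed version [1], which later served as a solver in low-dose CT [12]. Its state consists of three images, and its step size *increases* with iteration. In their experiments it was faster and more stable than OS momentum methods. Their theorems, however, assume a fixed penalty parameter and either exact gradients [1] or errors that decay [2]. They noted that subsets, continuation and Huber's curvature all fall outside this theory, and they described the behavior for $M>1$ in terms of limit cycles. To our knowledge, no convergence proof for $M>1$ has appeared since.

This paper proves that the published algorithm converges, and quantifies its speed. The reason is that errors from a fixed cyclic order cancel over each pass. After three summations by parts, the uncancelled error is governed by differences of the iterates, which the regularizer majorizer keeps small. Our correction terms are periodic analogues of the Poisson-equation correctors of stochastic approximation [13]. The underlying energy inequality builds on the splitting of [1] and on analyses of primal-dual methods with varying parameters [14], [15].

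Section II states the convergence theorem and the rate bound. Section III treats the CT implementation and shows which ingredients are necessary. Section IV concludes. All proofs are in the supplementary material following the references.

## II. Convergence of Relaxed OS-LALM

Consider the finite-dimensional problem

$$
\hat x\in\arg\min_x\ \{F(x)\triangleq \mathsf L(x)+\psi(x)+\phi(x)\},\qquad \mathsf L(x)\triangleq\tfrac12\|Ax-y\|^2, \tag{1}
$$

where statistical weights are absorbed into $A$ and $y$. The function $\phi$ is closed, proper and convex, and $\psi$ is convex and differentiable everywhere. We assume that a minimizer exists. It need not be unique, but $\hat F\triangleq F(\hat x)$, $A\hat x$ and $\hat g\triangleq\nabla\mathsf L(\hat x)$ are the same for all minimizers.

### A. Preliminaries

Let $P_1,\dots,P_M$ be the coordinate projectors of a partition of the data, and let $\mathsf L_m(x)\triangleq\frac12\|P_m(Ax-y)\|^2$. Choose positive definite matrices $D_{\mathsf L}\succeq A'A$ and $D_\psi$ such that

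$$
\psi(\tilde x)\le\psi(x)+\langle\nabla\psi(x),\tilde x-x\rangle+\tfrac12\|\tilde x-x\|_{D_\psi}^2\quad\text{for all }x,\tilde x. \tag{2}
$$

The index $k$ counts subiterations, and $m(k)\in\{1,\dots,M\}$ is congruent to $k$ modulo $M$. For $1\le\alpha<2$, relaxed OS-LALM [1, Algorithm 1] is

$$
\begin{cases}
s_k=\rho_k(D_{\mathsf L}x_k-h_k)+(1-\rho_k)g_k\\
x_{k+1}=\arg\min_x\big\{\phi(x)+\langle s_k+\nabla\psi(x_k),x\rangle+\frac12\|x-x_k\|^2_{\rho_kD_{\mathsf L}+D_\psi}\big\}\\
\zeta_{k+1}=M\nabla\mathsf L_{m(k+1)}(x_{k+1})\\
g_{k+1}=g_k+\frac{\alpha\rho_k}{1+\rho_k}(\zeta_{k+1}-g_k)\\
h_{k+1}=h_k+\alpha(D_{\mathsf L}x_{k+1}-\zeta_{k+1}-h_k),
\end{cases}\tag{3}
$$

with $g_0=\zeta_0=M\nabla\mathsf L_M(x_0)$ and $h_0=D_{\mathsf L}x_0-\zeta_0$. The continuation sequence is

$$
\rho_0=1,\qquad \rho_k=\frac{\pi}{\alpha(k+1)}\sqrt{1-\Big(\frac{\pi}{2\alpha(k+1)}\Big)^2}\quad(k\ge1). \tag{4}
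$$

The case $\alpha=1$ is the unrelaxed method [2].

### B. Global convergence

**Theorem 1.** *For every $M\ge1$, every partition of the data, every $\alpha\in[1,2)$ and every $x_0$, the iterates $x_k$ of (3)–(4) converge to a minimizer of (1). Moreover, $F(x_k)\to\hat F$ and $g_k\to\hat g$.*

Theorem 1 concerns the whole sequence of subiterates. It assumes no subset balance, strong convexity or boundedness, and it does not require $D_\psi$ to grow with $M$. When $\psi=0$, an arbitrarily small $D_\psi\succ0$ suffices.

### C. Speed-up from subsets and relaxation

To measure imbalance, let $\Pi$ be the orthogonal projector onto the range of $A$, and define

$$
\varepsilon_k(x)\triangleq\Pi(MP_{m(k)}-I)(Ax-y).
$$

Then $A'\varepsilon_k=M\nabla\mathsf L_{m(k)}-\nabla\mathsf L$. The affine maps $\varepsilon_k$ are $M$-periodic in $k$ with zero mean. Hence there are unique periodic zero-mean sequences of affine maps $T_k,V_k$ with

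$$
T_{k+1}-2T_k+T_{k-1}=\varepsilon_k,\qquad V_{k+1}-V_k=T_k. \tag{5}
$$

A dot denotes the linear part of an affine map. Set

$$
\eta\triangleq\max_k\|\dot V_kD_{\mathsf L}^{-1/2}\|,\qquad \sigma\triangleq\max_k\|V_k(\hat x)\|.
$$

These are at most $(M/2)^3$ times the corresponding maxima for $\varepsilon_k$, and they vanish for perfectly balanced subsets. For a horizon $K\ge1$, define

$$
\begin{gathered}
\kappa\triangleq\frac{\alpha}{2-\alpha},\qquad d\triangleq\min\{1,\lambda_{\min}(D_{\mathsf L}^{-1}D_\psi)\},\qquad Z\triangleq\max_{k\le K}\|x_k-\hat x\|_{D_{\mathsf L}+D_\psi},\\
N\triangleq\sigma+\eta Z,\qquad Y\triangleq\kappa(Z+N),\qquad \chi\triangleq(\sigma+\eta Y)/d .
\end{gathered}\tag{6}
$$

By Theorem 1, these quantities are bounded in $K$. For a bounded constraint set containing $x_0$, $Z$ is at most its diameter in the same norm.

**Theorem 2.** *Suppose $\phi(x_0)<\infty$, and let*

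$$
\bar x_K\triangleq\frac1W\Big(\frac{x_0}\kappa+\sum_{k<K}\frac{x_{k+1}}{\rho_k}\Big),\qquad W\triangleq\frac1\kappa+\sum_{k<K}\frac1{\rho_k}.
$$

*Then $F(\bar x_K)-\hat F\le(\sqrt{\Phi_K}+\sqrt{\Delta_K})^2$ for every $K\ge1$, where*

$$
\Phi_K\triangleq\frac{\pi\big[\|x_0-\hat x\|^2_{D_{\mathsf L}}+3(2-\alpha)(F(x_0)-\hat F)\big]}{\alpha^2K^2}+\frac1K\max_{k<K}\|x_k-\hat x\|_{D_\psi}^2, \tag{7}
$$

$$
\Delta_K\triangleq C_0\,\kappa\chi(Y+\chi)\,\frac{1+\log K}{K^2}, \tag{8}
$$

*and $C_0$ is an absolute constant.*

The expression $\Phi_K$ is the bound for $K$ *full-gradient* steps. After $T$ passes we have $K=MT$, so its first term decays as $(\alpha MT)^{-2}$. This corresponds to the $M$-fold and $\alpha$-fold speed-ups reported in [1]. The second term comes from majorizing the regularizer and is not accelerated. The subset error $\Delta_K$ decays at the accelerated rate up to a logarithm, although the individual gradient errors do not decay at all.

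For $M=1$ and $\psi=0$, the proof also allows $D_\psi=0$, with $\Delta_K=0$. As $\alpha\to2$, the coefficient of $\|x_0-\hat x\|_{D_{\mathsf L}}^2/K^2$ then tends to $\pi/4$. The corresponding asymptotic coefficient is $2$ for FISTA [16] and $1$ for OGM and OptISTA [17], [18]. The last two are optimal over general smooth losses, whereas (7) uses the quadratic form of $\mathsf L$.

## III. X-Ray CT Image Reconstruction

In CT, $\phi$ is the indicator of a possibly unbounded box $\Omega$, the matrix $D_{\mathsf L}$ is diagonal, and $\psi$ is an edge-preserving penalty

$$
\mathsf R(x)=\sum_{i\sim j}\beta_{ij}\,\varphi(x_i-x_j), \tag{9}
$$

with positive weights on a connected neighborhood graph.

### A. Exact rate with Huber's curvature

The implementation in [1] replaces $D_\psi$ by a diagonal matrix $D_k$ built from Huber's curvature $\varphi'(t)/t$, and it returns the last iterate. The next theorem covers both features.

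**Theorem 3.** *Let $\Omega$ be a box and $\psi=\mathsf R$ any convex $C^2$ function. In (3), replace $D_\psi$ by diagonal matrices $D_k$ that satisfy (2) at $x=x_k$, with $d_-I\preceq D_k\preceq d_+I$ for some $d_\pm>0$. Suppose the iterates are bounded, as they are if $\Omega$ is bounded. Let*

$$
\mathcal J\triangleq\{j:[\hat g+\nabla\mathsf R(\hat x)]_j\ne0\}.
$$

*The following hold for every $M$.*

1. *$g_k\to\hat g$ and $\mathsf R(x_k)-\mathsf R(\hat x)+\langle\hat g,x_k-\hat x\rangle\to0$.*
2. *If $\nabla^2\mathsf R(x)$ is positive definite on $\{z:z_{\mathcal J}=0\}$ for every $x\in\Omega$, then*
$$
\|x_k-\hat x\|=O(1/k),\qquad F(x_k)-\hat F=O(1/k^2).
$$
3. *Under the hypothesis of part 2, neither $O$ can be replaced by $o$ if*
$$
M\partial_j\mathsf L_m(\hat x)\ne\partial_j\mathsf L(\hat x)\ \text{ for some $m$ and some $j$ with $\hat x_j$ strictly inside its bounds.} \tag{10}
$$

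The potential $\varphi(t)=\delta^2(|t/\delta|-\log(1+|t/\delta|))$ used in [1] has a positive continuous second derivative. Its Huber curvature is bounded above and away from zero on bounded sets. The Hessian of (9) then vanishes only along constant images, so part 2 applies exactly when $\mathcal J\neq\emptyset$. This means that $\hat x$ is not also an unconstrained minimizer. One air voxel held at zero by a positive multiplier is enough. If $\mathcal J=\emptyset$, part 1 still shows that all differences between neighboring voxels converge to their optimal values.

Thus the fluctuations caused by the subsets shrink like $1/k$, and no limit cycle remains.

### B. Both ingredients are necessary

**Proposition 4.** *Let $1\le\alpha<2$.*

1. *In the setting of Theorem 3, replace (4) by a constant $\rho\in(0,1]$. If (10) holds, then $x_k\not\to\hat x$.*
2. *Keep (4), but take $D_\psi=0$. For $A=(0,1)'$, $y=0$, $\phi=\psi=0$, $D_{\mathsf L}=1$ and two subsets of one row each, $|x_k|$ grows exponentially from every $x_0\ne0$.*

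By Theorem 1, the second example converges for every $D_\psi>0$. To see why, note that a new subset gradient enters $g_k$ with weight about $\alpha\rho_k$, and $g_k$ moves the image through $(\rho_kD_{\mathsf L}+D_\psi)^{-1}$. The product of these factors tends to zero when $\rho_k\to0$ and $D_\psi\succ0$. It does not when $\rho_k$ is constant or $D_\psi=0$.

## IV. Discussion and Conclusions

Relaxed OS-LALM with continuation is a convergent algorithm for any number of subsets. The regularizer majorizer, introduced to make the image update separable, is also what stabilizes it. In the CT setting of Theorem 3, the last iterate has cost error $O(1/k^2)$ without stored subset gradients or extra passes.

The results have limits. The constants in (8) can grow quickly with $M$ and as $\alpha\to2$, so too many subsets can still cause a long transient. Variance-reduced methods can converge linearly on strongly convex problems, which Theorem 3 rules out here under (10). With Huber's curvature we assume bounded iterates, and when the constraint is redundant we prove convergence only up to a spatially constant offset. Theorem 1 has neither of these last two restrictions.

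## References

[1] H. Nien and J. A. Fessler, "Relaxed linearized algorithms for faster X-ray CT image reconstruction," *IEEE Trans. Med. Imag.*, vol. 35, 2016. arXiv:1512.04564.

[2] H. Nien and J. A. Fessler, "Fast X-ray CT image reconstruction using a linearized augmented Lagrangian method with ordered subsets," *IEEE Trans. Med. Imag.*, vol. 34, 2015. arXiv:1402.4381.

[3] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, 1999.

[4] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Trans. Med. Imag.*, vol. 22, 2003.

[5] S. Ahn, J. A. Fessler, D. Blatt, and A. O. Hero, "Convergent incremental optimization transfer algorithms: Application to tomography," *IEEE Trans. Med. Imag.*, vol. 25, 2006.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM J. Optim.*, vol. 27, 2017.

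[7] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

[8] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, vol. 28, 2018.

[9] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[10] D. Kim, S. Ramani, and J. A. Fessler, "Combining ordered subsets and momentum for accelerated X-ray CT image reconstruction," *IEEE Trans. Med. Imag.*, vol. 34, 2015.

[11] T. H. Tran, K. Scheinberg, and L. M. Nguyen, "Nesterov accelerated shuffling gradient method for convex optimization," *ICML*, 2022. arXiv:2202.03525.

[12] X. Zheng, Z. Lu, S. Ravishankar, Y. Long, and J. A. Fessler, "Low dose CT image reconstruction with learned sparsifying transform," arXiv:1707.02914.

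[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[14] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[15] Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao Jr., "An accelerated linearized alternating direction method of multipliers," *SIAM J. Imaging Sci.*, vol. 8, 2015.

[16] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[17] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, 2016.

[18] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

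[20] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, vol. 25, 2015.

---

# Supplementary Material

## S-I. Analysis with a Fixed Majorizer

### A. Preliminaries

After the change of variables $x\mapsto D_{\mathsf L}^{1/2}x$, we may assume $D_{\mathsf L}=I$. Then $\|A\|\le1$ and $0\preceq G\triangleq I-A'A\preceq I$. Write $D=D_\psi$ and

$$
z_k=x_k-\hat x,\quad \delta_k=x_{k+1}-x_k,\quad \omega_k=\delta_k-\delta_{k-1},\quad t_k=\frac1{\rho_k},\quad \theta_k=\frac{\alpha}{t_k+1},
$$

with $x_{-1}=x_0$ and $t_{-1}=1$. Let $\Lambda=1+\log K$. The symbol $\lesssim$ hides absolute constants only.

Since $-\hat g\in\partial(\psi+\phi)(\hat x)$, the convex function

$$
B(x)\triangleq(\psi+\phi)(x)-(\psi+\phi)(\hat x)+\langle\hat g,x-\hat x\rangle
$$

is nonnegative. Also, $F(x)-\hat F=B(x)+\frac12\|A(x-\hat x)\|^2$.

**Lemma 1.** *For $k\ge0$, we have $0\le t_k-t_{k-1}\le\alpha/3$. The ratio $t_k/(k+1)$ decreases from $1$ to the limit $\alpha/\pi$. In particular, $0<\theta_k<1$ and $k\theta_k\to\pi$.*

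*Proof.* For $k\ge1$, $t_k=f(\alpha(k+1)/\pi)$, where $f(\nu)=\nu(1-1/(4\nu^2))^{-1/2}$. The function $f$ decreases to its minimum $1$ at $\nu=1/\sqrt2$ and then increases. Since $f(2/\pi)<f(3/\pi)$, the sequence $t_k$ is nondecreasing.

By the binomial series, $f(\nu)/\nu$ and $f(\nu)-\nu$ are decreasing. Hence $t_k-t_{k-1}\le\alpha/\pi$ for $k\ge2$. Since $f(2/\pi)-2/\pi<0.392$, we also have $t_1-1\le2\alpha/\pi-0.608\le\alpha/3$. The claim about $t_k/(k+1)$ follows from the monotonicity of $f(\nu)/\nu$ and $t_1\le2$. ∎

We next rewrite (3) in error variables. Let $e_k=\varepsilon_k(x_k)$, so that $\zeta_k=\hat g+A'(Az_k+e_k)$. Define

$$
\begin{aligned}
U_{k+1}&=U_k+\theta_k(Az_{k+1}+e_{k+1}-U_k),&U_0&=Az_0+e_0,\\
v_{k+1}&=v_k+\alpha(z_{k+1}-v_k),&v_0&=z_0,\\
w_{k+1}&=w_k+\alpha(e_{k+1}-w_k),&w_0&=e_0.
\end{aligned}\tag{S1}
$$

By induction, $g_k=\hat g+A'U_k$ and $h_k=\hat x-\hat g+Gv_k-A'w_k$. Therefore

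$$
p_k\triangleq s_k+\rho_k\delta_k=\hat g+A'U_k+\rho_ko_k,\qquad o_k\triangleq z_{k+1}-Gv_k+A'(w_k-U_k). \tag{S2}
$$

For $k\le K$, we have $\|e_k\|\lesssim N$, and $\|U_k\|\lesssim Y$ because each $U$-update is a convex combination. Since $\alpha+(\alpha-1)\kappa=\kappa$, induction gives $\|v_k\|\le\kappa Z$ and $\|w_k\|\lesssim\kappa N$. Thus, for $k<K$,

$$
\|o_k\|+\|p_k-\hat g\|\lesssim Y,\qquad \|U_k-U_{k-1}\|+\|p_k-p_{k-1}\|\lesssim\rho_kY\quad(k\ge1). \tag{S3}
$$

The optimality condition of the image update is

$$
-p_k-\nabla\psi(x_k)-D\delta_k\in\partial\phi(x_{k+1}). \tag{S4}
$$

Convexity and (2) give $\psi(x_{k+1})-\psi(x)\le\langle\nabla\psi(x_k),x_{k+1}-x\rangle+\frac12\|\delta_k\|_D^2$. Adding the subgradient inequality from (S4), we obtain, for all $x\in\operatorname{dom}\phi$,

$$
B(x_{k+1})-B(x)+\langle p_k-\hat g,x_{k+1}-x\rangle\le\tfrac12\|x_k-x\|_D^2-\tfrac12\|x_{k+1}-x\|_D^2. \tag{S5}
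$$

The next lemma extracts the cancellation of the subset errors. Like (S1)–(S3), it does not use the image update.

**Lemma 2.** *There are vectors $u_k,c_k,\xi_k$ and scalars $I_k$, independent of $K$, with the following properties. The vectors $u_k$ do not depend on the choice of $\hat x$. For $k\le K$, $\|u_k-U_k\|\lesssim\rho_kN$ and $|I_k|\lesssim NY$. For $k<K$,*

$$
u_{k+1}=u_k+\theta_k(Az_{k+1}-u_k+c_k),\qquad \|c_k\|\lesssim\eta\|\omega_k\|+\rho_kN, \tag{S6}
$$

$$
p_k-\hat g=A'[(1-\rho_k)u_k+\rho_kAz_{k+1}]+\rho_kG(z_{k+1}-v_k)+\rho_kA'\xi_k, \tag{S7}
$$

$$
\big|\langle\xi_k,Az_{k+1}\rangle-(I_{k+1}-I_k)\big|\lesssim\kappa N\|\omega_k\|+\eta(\|\delta_k\|^2+\|\delta_{k-1}\|^2)+\rho_kNZ. \tag{S8}
$$

*Proof.* Put

$$
a_k=T_k(x_{k-1}),\qquad b_k=a_{k+1}-a_k-2\dot T_k\delta_{k-1}.
$$

Both have norm $\lesssim N$ for $k\le K$. Expanding and using (5) gives

$$
e_{k+1}=b_{k+1}-b_k+\dot T_k\omega_k. \tag{S9}
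$$

Define $u_k=U_k-\theta_{k-1}b_k$. It depends on $\hat x$ only through $A\hat x$. Substituting (S9) into (S1) gives (S6), with

$$
c_k=\dot T_k\omega_k+\frac{t_k-t_{k-1}-\alpha}{t_{k-1}+1}\,b_k.
$$

Substituting $U_k=u_k+\theta_{k-1}b_k$ into (S2) gives (S7), with

$$
\xi_k=(t_k-1)\theta_{k-1}b_k+w_k.
$$

By Lemma 1, $|(t_k-1)\theta_{k-1}-\alpha|\lesssim\rho_k$.

For (S8), we use the definition of $b_k$ and the identities

$$
\begin{aligned}
w_k&=(b_{k+1}-w_{k+1}/\alpha)-(b_k-w_k/\alpha)+\dot T_k\omega_k,\\
\dot T_k\delta_{k-1}&=\dot V_{k+1}\delta_k-\dot V_k\delta_{k-1}-\dot V_{k+1}\omega_k,\\
a_k&=V_{k+1}(x_k)-V_k(x_{k-1})-\dot V_{k+1}\delta_{k-1}.
\end{aligned}
$$

The first follows from (S1) and (S9), and the others from (5). Set

$$
f_k=\alpha a_k+b_k-\frac{w_k}{\alpha}-2\alpha\dot V_k\delta_{k-1},\qquad
\tilde f_k=\alpha V_k(x_{k-1})+a_k-\frac{b_k}{\alpha}+\frac{w_k}{\alpha^2}.
$$

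Both have norm $\lesssim\kappa N$, and the identities show that

$$
\begin{aligned}
\xi_k&=f_{k+1}-f_k+r_k,&\|r_k\|&\lesssim\eta\|\omega_k\|+\rho_kN,\\
f_k&=\tilde f_{k+1}-\tilde f_k+\tilde r_k,&\|\tilde r_k\|&\lesssim\eta(\|\delta_k\|+\|\delta_{k-1}\|).
\end{aligned}
$$

With $I_k=\langle f_k,Az_k\rangle-\langle\tilde f_k,A\delta_{k-1}\rangle$, it follows that

$$
\langle\xi_k,Az_{k+1}\rangle=I_{k+1}-I_k+\langle\tilde f_k,A\omega_k\rangle-\langle\tilde r_k,A\delta_k\rangle+\langle r_k,Az_{k+1}\rangle.
$$

Since $\eta Z\le N$, this proves (S8). ∎

The remainders in Lemma 2 involve first and second differences of the iterates. We now bound these without any smoothness of $\phi$.

**Lemma 3.** *We have*

$$
\sum_{k<K}\|\delta_k\|_D^2\lesssim Y^2\Lambda,\qquad X\triangleq\sum_{k<K}t_k\|\omega_k\|^2\lesssim\frac{Y^2\Lambda}{d^2}.
$$

*Proof.* Taking $k=0$ and $x=\hat x$ in (S5) gives $B(x_1)\lesssim Y^2$. Also, $\|\delta_0\|_D\le2Z$. Taking $x=x_k$ for $k\ge1$ gives

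$$
\tfrac12\|\delta_k\|_D^2\le B(x_k)-B(x_{k+1})-\langle p_k-\hat g,z_{k+1}-z_k\rangle.
$$

By summation by parts and (S3), the sum of the last terms is $\lesssim YZ\Lambda$. This proves the first bound.

For the second, let $1\le k<K$ and $q=\nabla\psi(x_k)-\nabla\psi(x_{k-1})$. Monotonicity of $\partial\phi$, applied to (S4) at $k$ and $k-1$, gives

$$
\langle D\omega_k+q+p_k-p_{k-1},\delta_k\rangle\le0.
$$

A convex function satisfying (2) has a cocoercive gradient [19, Theorem 18.15], that is, $\langle q,\delta_{k-1}\rangle\ge\|q\|_{D^{-1}}^2$. Hence $\langle q,\delta_k\rangle\ge-\frac14\|\omega_k\|_D^2$, and

$$
\tfrac12\|\delta_k\|_D^2-\tfrac12\|\delta_{k-1}\|_D^2+\tfrac14\|\omega_k\|_D^2\le-\langle p_k-p_{k-1},\delta_k\rangle. \tag{S10}
$$

Let $\tau_k=t_{k-1}+1\in[t_k,2t_k]$. By (S1) and (S2),

$$
\tau_k(p_k-p_{k-1})=\alpha A'(Az_k+e_k-U_{k-1})+\tau_k(\rho_ko_k-\rho_{k-1}o_{k-1}). \tag{S11}
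$$

Put $j_k=\alpha A'b_k+\tau_k\rho_ko_k$, so $\|j_k\|\lesssim Y$. By (S9), the right side of (S11) equals

$$
\alpha A'Az_k-\alpha A'U_{k-1}+(j_k-j_{k-1})+r_k^*,\qquad \|r_k^*\|\lesssim\eta\|\omega_{k-1}\|+\rho_kY.
$$

Pair each of these four terms with $-\delta_k$ and sum over $1\le k<K$.

- Since $-2\langle Az_k,A\delta_k\rangle=\|Az_k\|^2-\|Az_{k+1}\|^2+\|A\delta_k\|^2$, the first contributes $\lesssim Y^2\Lambda/d$.
- By summation by parts and (S3), the second contributes $\lesssim YZ\Lambda$.
- Since $-\langle j_k-j_{k-1},\delta_k\rangle=\langle j_{k-1},\delta_{k-1}\rangle-\langle j_k,\delta_k\rangle+\langle j_{k-1},\omega_k\rangle$, the third contributes $\lesssim YZ+Y\sum_{k<K}\|\omega_k\|$.
- Since $\|\delta_k\|\le2Z$, the fourth contributes $\lesssim N\sum_{k<K}\|\omega_k\|+YZ\Lambda$.

Now multiply (S10) by $\tau_k$ and sum. By Lemma 1, its first two terms total at least $-\sum_{k<K}\|\delta_k\|_D^2$. Also, $\omega_0=\delta_0$, and $\sum_{k<K}\|\omega_k\|\lesssim\sqrt{\Lambda X}$ by Cauchy–Schwarz. We obtain

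$$
dX\lesssim Y^2\Lambda/d+Y\sqrt{\Lambda X},
$$

which gives the second bound. ∎

Since $N\le d\chi\le\chi$ and $\eta Y\le d\chi$, Lemma 3 and (S6) imply

$$
\sum_{k<K}t_k\|c_k\|^2\lesssim\chi^2\Lambda. \tag{S12}
$$

**Lemma 4.** *Let $\beta_k=(t_k+1)^2/(2\alpha t_k)$ and $J_k=\frac1{2\alpha}\|v_k\|_G^2+I_k$. There are $R_k\ge0$, independent of $K$, such that*

$$
\begin{aligned}
B(x_{k+1})+\tfrac34\|u_k\|^2&+\beta_k(\|u_{k+1}\|^2-\|u_k\|^2)\\
&+\tfrac12(\|z_{k+1}\|_D^2-\|z_k\|_D^2)+\rho_k(J_{k+1}-J_k)\le R_k
\end{aligned}\tag{S13}
$$

*and, for every $K$,*

$$
\sum_{k<K}t_kR_k\lesssim\kappa\chi(Y+\chi)\Lambda. \tag{S14}
$$

*Proof.* Take $x=\hat x$ in (S5) and insert (S7). With $q=Az_{k+1}-u_k$, equation (S6) gives

$$
\begin{aligned}
\langle u_k+\rho_kq,Az_{k+1}\rangle={}&\beta_k(\|u_{k+1}\|^2-\|u_k\|^2)+\|u_k\|^2-(1+\rho_k)\langle u_k,c_k\rangle\\
&+\rho_k\big(\|q\|^2-\tfrac\alpha2\|q+c_k\|^2\big).
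\end{aligned}
$$

The last parenthesis is at least $-\kappa\|c_k\|^2$, by minimizing over $q$. Moreover, $(1+\rho_k)\langle u_k,c_k\rangle\le\frac14\|u_k\|^2+4\|c_k\|^2$. The $v$-update gives

$$
\langle G(z_{k+1}-v_k),z_{k+1}\rangle=\frac{\|v_{k+1}\|_G^2-\|v_k\|_G^2}{2\alpha}+\Big(1-\frac\alpha2\Big)\|z_{k+1}-v_k\|_G^2.
$$

Thus (S13) holds with

$$
R_k=5\kappa\|c_k\|^2+\rho_k\big|\langle\xi_k,Az_{k+1}\rangle-(I_{k+1}-I_k)\big|.
$$

By (S8), (S12) and Lemma 3,

$$
\sum_{k<K}t_kR_k\lesssim\big(\kappa\chi^2+\kappa NY/d+\eta Y^2/d+NZ\big)\Lambda,
$$

which implies (S14). ∎

### B. Main results

**Proof of Theorem 1.** Write $Z_K$ for $Z$ at horizon $K$. In this proof, $C$ may depend on the problem and algorithm parameters, but not on $n$ or $K$. The quantities $N,Y,\chi$ are at most $C(1+Z_K)$. Define

$$
E_k=\tfrac12\|z_k\|_D^2+\beta_{k-1}\|u_k\|^2.
$$

Sum (S13) over $n\le k<K$, where $n\ge1$. Lemma 1 gives $\beta_k-\beta_{k-1}\le1/6$. Summation by parts bounds the absolute value of the sum of the $J$-terms by $C\rho_n(1+Z_K^2)$. For $l<K$, applying (S14) at horizon $\min(2l,K)$ gives

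$$
\sum_{l\le k<\min(2l,K)}R_k\le C(1+Z_K^2)\frac{1+\log l}{l}.
$$

Summing these blocks over $l=n,2n,4n,\dots$, we get

$$
E_K+\sum_{k=n}^{K-1}\Big(B(x_{k+1})+\tfrac12\|u_k\|^2\Big)\le E_n+C(1+Z_K^2)\frac{1+\log n}{n}. \tag{S15}
$$

*Boundedness.* Since $D\succ0$, applying (S15) at every horizon between $n$ and $K$ gives

$$
Z_K^2\le Z_n^2+CE_n+C(1+Z_K^2)\frac{1+\log n}{n}.
$$

Fix $n$ so large that the coefficient of $Z_K^2$ on the right is at most $1/2$. Then $\sup_KZ_K<\infty$.

Letting $K\to\infty$ and then $n\to\infty$ in (S15) now shows that $\limsup E_k\le\liminf E_k$. Hence $E_k$ converges. The same inequality gives $\sum_{k\ge1} B(x_k)<\infty$ and $\sum\|u_k\|^2<\infty$. In particular, $U_k\to0$ and $g_k\to\hat g$.

*An optimal cluster point.* Pair (S6) with $Az_{k+1}$ and sum by parts:

$$
\begin{aligned}
\sum_{k<K}\theta_k\|Az_{k+1}\|^2={}&\langle u_K,Az_K\rangle-\langle u_0,Az_0\rangle\\
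&-\sum_{k<K}\langle u_k,A\delta_k\rangle+\sum_{k<K}\theta_k\langle u_k-c_k,Az_{k+1}\rangle.
\end{aligned}
$$

The first sum on the right is $O(\sqrt\Lambda)$ by Cauchy–Schwarz and Lemma 3. The second is bounded because $\theta_k$, $u_k$ and $c_k$ are square summable. For $c_k$, this follows from (S12) on dyadic blocks. Since $\theta_k\beta_k\le1$,

$$
\sum_{k<K}\theta_k\big(\|Az_{k+1}\|^2+\beta_k\|u_{k+1}\|^2\big)=O(\sqrt{\log K}).
$$

However, $\sum_{k<K}\theta_k\sim\pi\log K$. Therefore $Az_k\to0$ and $\beta_{k-1}\|u_k\|^2\to0$ along a common subsequence. Along it, $F(x_k)\to\hat F$. By boundedness and lower semicontinuity, a further subsequence converges to a minimizer $x_\infty$.

*Convergence of the whole sequence.* The argument above holds for every choice of $\hat x$, and $u_k$ does not depend on this choice. Take $\hat x=x_\infty$. Then the convergent sequence $E_k$ has a subsequence tending to zero, so $E_k\to0$ and $x_k\to x_\infty$. Finally, $F(x_k)-\hat F=B(x_k)+\frac12\|Az_k\|^2\to0$. ∎

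**Proof of Theorem 2.** Let $\ell_k=t_k/\theta_k=t_k(t_k+1)/\alpha$, and define

$$
\gamma_j=t_j-\ell_j+\ell_{j-1}\quad(1\le j<K),\qquad\gamma_K=\ell_{K-1}.
$$

Lemma 1 gives $\ell_j-\ell_{j-1}\le(2t_j+1)/3\le t_j$, so $\gamma_j\ge0$. Since $\ell_0-t_0=1/\kappa$, we have $\sum_j\gamma_j=W$.

Multiply (S13) by $t_k$ and sum over $k<K$. For $1\le j<K$, the coefficient of $\|u_j\|^2$ is

$$
\tfrac34t_j-\frac{(t_j+1)^2-(t_{j-1}+1)^2}{2\alpha}=\frac{\gamma_j}2+\frac{t_j}4-\frac{t_j-t_{j-1}}{2\alpha}\ge\frac{\gamma_j}2.
$$

For $j=K$ it is $(t_{K-1}+1)^2/(2\alpha)\ge\gamma_K/2$, and for $j=0$ it is $3/4-2/\alpha$.

Since $t_k$ is nondecreasing, the $D$-norm terms contribute at most $\frac12t_{K-1}\max_{k<K}\|z_k\|_D^2$ to the right side. For the remaining boundary terms, use $\|u_0-Az_0\|\lesssim N$, $|I_0|+|I_K|\lesssim NY$ and

$$
\frac{\|z_0\|_G^2}{2\alpha}+\Big(\frac2\alpha-\frac34\Big)\|Az_0\|^2=\frac{\|z_0\|^2}{2\alpha}+\frac3{4\kappa}\|Az_0\|^2.
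$$

Add $B(x_0)/\kappa$ to both sides, and let $\bar u=W^{-1}\sum_j\gamma_ju_j$. Jensen's inequality and (S14) give

$$
\begin{aligned}
W\big(B(\bar x_K)+\tfrac12\|\bar u\|^2\big)\le{}&\frac{\|z_0\|^2+3(2-\alpha)(F(x_0)-\hat F)}{2\alpha}\\
&+\frac{t_{K-1}}2\max_{k<K}\|z_k\|_D^2+C_1\kappa\chi(Y+\chi)\Lambda,
\end{aligned}\tag{S16}
$$

where $C_1$ is absolute.

It remains to compare $\bar u$ with $A(\bar x_K-\hat x)$. By (S6), $t_kAz_{k+1}=t_ku_k+\ell_k(u_{k+1}-u_k)-t_kc_k$. Summing gives

$$
W\big(A(\bar x_K-\hat x)-\bar u\big)=\frac{Az_0-u_0}\kappa-\sum_{k<K}t_kc_k.
$$

Jensen's inequality and (S12) yield $\|A(\bar x_K-\hat x)-\bar u\|^2\lesssim\chi^2\Lambda/W$. By the triangle inequality,

$$
\sqrt{F(\bar x_K)-\hat F}\le\sqrt{B(\bar x_K)+\tfrac12\|\bar u\|^2}+\tfrac1{\sqrt2}\|A(\bar x_K-\hat x)-\bar u\|.
$$

Lemma 1 gives $W\ge\alpha K^2/(2\pi)$ and $W\ge Kt_{K-1}/2$. Inserting these and (S16) proves the theorem.

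When $M=1$, we have $c_k=0$, $I_k=R_k=0$ and $u_0=Az_0$. Lemma 3 is then unnecessary, and $D\succeq0$ suffices. ∎

## S-II. Analysis with Iteration-Dependent Curvature

**Proof of Theorem 3.** The normalization $D_{\mathsf L}=I$ preserves the box and the diagonal structure. We may assume that $\Omega$ is compact: adding bounds beyond all iterates and $\hat x$ changes neither the iterates nor $\mathcal J$.

Lemma 2 and (S3) hold with $Z=\sup_k\|z_k\|$. Equations (S4) and (S5) hold with $D_k$ in place of $D$. We view the recursion for $u_k$ as an inexact generalized conditional gradient iteration, in the spirit of [20]. Let $x(g)$ minimize $\mathsf R+\langle g,\cdot\rangle$ over $\Omega$, and put

$$
\Gamma(x,g)=\mathsf R(x)-\mathsf R(x(g))+\langle g,x-x(g)\rangle\ge0\qquad(x\in\Omega).
$$

This gap is Lipschitz in $g$, uniformly in $x\in\Omega$, and $\Gamma(x,\hat g)=B(x)$. For $k\ge1$, write

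$$
\Gamma_k=\Gamma(x_k,p_k),\qquad\tilde\Gamma_k=\Gamma(x_{k+1},\hat g+A'u_k).
$$

By (S2), (S3) and Lemma 2,

$$
p_{k+1}-p_k=O(1/k),\qquad \hat g+A'u_k-p_{k+1}=O(1/k). \tag{S17}
$$

*Part 1.* In (S5), take $x=x_k+\lambda(x(p_k)-x_k)$ with $0<\lambda\le1$, and also $x=x_k$. This gives

$$
\Gamma(x_{k+1},p_k)\le(1-\lambda)\Gamma_k+\tfrac12\lambda^2d_+\|x_k-x(p_k)\|^2,\qquad \tfrac12d_-\|\delta_k\|^2\le\Gamma_k. \tag{S18}
$$

By (S17), $\limsup\Gamma_k\le\frac12\lambda d_+(\operatorname{diam}\Omega)^2$ for every $\lambda$. Hence $\Gamma_k$, $\tilde\Gamma_k$, $\delta_k$ and $c_k$ all tend to zero.

Comparing with $\hat x$ in the definition of $\Gamma$ gives

$$
B(x_{k+1})+\langle u_k,Az_{k+1}\rangle\le\tilde\Gamma_k. \tag{S19}
$$

Square (S6), and use (S19) together with $2\langle u_k,c_k\rangle\le\|u_k\|^2+\|c_k\|^2$:

$$
\begin{aligned}
\|u_{k+1}\|^2\le{}&(1-\theta_k)\|u_k\|^2+2\theta_k(\tilde\Gamma_k+\|c_k\|^2)\\
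&+2\theta_k\big[\theta_k\|z_{k+1}\|^2-(1-\theta_k)B(x_{k+1})\big].
\end{aligned}\tag{S20}
$$

The right side is at most $(1-\theta_k)\|u_k\|^2+o(\theta_k)$. Since $\sum\theta_k=\infty$, we get $u_k\to0$. Thus $g_k,p_k\to\hat g$, and (S19) gives $B(x_k)\to0$.

*Part 2.* For $x\in\Omega$, $B(x)$ is the sum of the Bregman distance of $\mathsf R$ from $\hat x$ and the nonnegative terms $[\hat g+\nabla\mathsf R(\hat x)]_j(x_j-\hat x_j)$. By the Hessian hypothesis, $B$ vanishes only at $\hat x$. Compactness gives $x_k\to\hat x$, and also $x(g)\to\hat x$ as $g\to\hat g$.

Let $\Omega_{\mathcal J}=\{x\in\Omega:x_{\mathcal J}=\hat x_{\mathcal J}\}$. For $j\in\mathcal J$, the derivative $[g+\nabla\mathsf R(x)]_j$ keeps its sign and stays away from zero near $(\hat x,\hat g)$. Hence $x(g)\in\Omega_{\mathcal J}$ for $g$ near $\hat g$. By (S4), $x_{k+1}$ is obtained by clipping $x_k-D_k^{-1}(p_k+\nabla\mathsf R(x_k))$ to $\Omega$. Since $D_k\preceq d_+I$, we also have $x_k\in\Omega_{\mathcal J}$ for all large $k$.

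On this compact face, $\mathsf R$ is $\mu$-strongly convex for some $\mu>0$. For $x\in\Omega_{\mathcal J}$ and $g,\tilde g$ near $\hat g$, we therefore have

$$
\Gamma(x,g)\ge\tfrac\mu2\|x-x(g)\|^2,\qquad\Gamma(x,\tilde g)\le\Gamma(x,g)+\langle\tilde g-g,x-x(\tilde g)\rangle.
$$

Together these imply

$$
\sqrt{\Gamma(x,\tilde g)}\le\sqrt{\Gamma(x,g)}+\sqrt{2/\mu}\,\|\tilde g-g\|. \tag{S21}
$$

Choose $\lambda$ so that $q^2=1-\lambda+\lambda^2d_+/\mu<1$. By (S17), (S18) and (S21),

$$
\sqrt{\Gamma_{k+1}}\le q\sqrt{\Gamma_k}+O(1/k).
$$

Hence $\Gamma_k$ is $O(k^{-2})$, and so are $\tilde\Gamma_k$, $\|\delta_k\|^2$ and $\|c_k\|^2$.

Since $B(x_{k+1})\ge\frac\mu2\|z_{k+1}\|^2$ for large $k$, the bracket in (S20) is eventually nonpositive. Thus

$$
\|u_{k+1}\|^2\le(1-\theta_k)\|u_k\|^2+O(k^{-3}).
$$

By Lemma 1, $\theta_k\ge3/k$ for large $k$, so induction gives $\|u_k\|^2=O(k^{-2})$. Applying (S21) once more,

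$$
\sqrt{B(x_{k+1})}\le\sqrt{\tilde\Gamma_k}+\sqrt{2/\mu}\,\|u_k\|=O(1/k).
$$

Both rates follow.

*Part 3.* Since $F(x_k)-\hat F\ge\frac\mu2\|z_k\|^2$ for large $k$, it suffices to rule out $z_k=o(1/k)$. Suppose this holds, and let $j$ be as in (10). The $j$th constraint is eventually inactive, so (S4) gives $[p_k-\hat g]_j=o(1/k)$.

We know that $z_k$ and $U_k$ tend to zero, and $v_k\to0$ because $|1-\alpha|<1$. Hence (S11) and (S1) give

$$
\begin{aligned}
\tau_k(p_k-p_{k-1})&=A'(\alpha e_k+w_k-w_{k-1})+o(1)\\
&=A'\big(2w_k-(2-\alpha)w_{k-1}\big)+o(1).
\end{aligned}
$$

The $j$th coordinate of the left side tends to zero. Since $0<2-\alpha<2$, it follows that $[A'w_k]_j\to0$, and then $[A'e_k]_j\to0$. Along the indices with $m(k)=m$, this contradicts (10). ∎

## S-III. Necessity of Continuation and Majorization

**Proof of Proposition 4.** *Part 1.* Equations (S1), (S2) and (S4) hold with constant $\rho$ and $\theta=\alpha\rho/(1+\rho)$. Suppose $x_k\to\hat x$, and let $q_k=(1-\rho)U_k+\rho w_k$. Then $v_k\to0$, so (S2) and (S4) give $[A'q_k]_j\to0$ for the index $j$ in (10).

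Eliminating $U$ and $w$ using (S1), we find

$$
q_k-(2-\theta-\alpha)q_{k-1}+(1-\theta)(1-\alpha)q_{k-2}=\theta\big(2e_k-(2-\alpha)e_{k-1}\big).
$$

Thus $[A'e_k]_j\to0$, contradicting (10).

*Part 2.* Here $\zeta_k=2x_k$ for even $k$, $\zeta_k=0$ for odd $k$, and

$$
x_{k+1}=h_k-(t_k-1)g_k.
$$

We show by induction that $h_k\ne0$, $g_kh_k\le0$ and $|g_k|\le2|h_k|$. This holds initially because $(g_0,h_0)=(2x_0,-x_0)$.

By symmetry, assume $h_k>0$. Write $\gamma=-g_k\in[0,2h_k]$, $t=t_k$ and $x=x_{k+1}$. Then $x\ge\max\{h_k,(t-\frac12)\gamma\}$.

If $k+1$ is odd, then

$$
g_{k+1}=-(1-\theta_k)\gamma,\qquad h_{k+1}=h_k+\alpha(t-1)\gamma,
$$

which preserves the three properties.

If $k+1$ is even, then $h_{k+1}=-\alpha x-(\alpha-1)h_k\le-x$, $g_{k+1}\le2x$, and

$$
(t+1)g_{k+1}=2\alpha x-(t+1-\alpha)\gamma\ge2x-t\gamma\ge0.
$$

The three properties are again preserved.

In the second case, once $t\ge2$ we have $t\gamma\le4x/3$, so $(t+1)g_{k+1}\ge2x/3$. The following step then gives

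$$
|h_{k+2}|\ge x+\frac{t-1}{t+1}\cdot\frac{2x}3\ge\frac{11}9|h_k|.
$$

Since $|h_k|$ is nondecreasing and $|x_{k+1}|\ge|h_k|$, the iterates grow exponentially. ∎
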